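# The Lyapunov Exponent of a Pair of 2 × 2 Matrices Is #P-Hard to Compute

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of computing the largest Lyapunov exponent to a prescribed number of binary digits. We show that this problem is #P-hard, under polynomial-time Turing reductions, for two invertible $2\times2$ integer matrices selected by a fair coin, or by a coin with any fixed nontrivial rational bias. Deciding the almost sure exponential stability of two rational $2\times2$ matrices is therefore #P-hard as well. When the bias is part of the input, the Lyapunov exponent remains #P-hard for the one-dimensional Anderson–Bernoulli model, and so is the integrated density of states of that model.

## 1. Introduction

Let $\Sigma=\{A_0,A_1\}$ be a pair of real square matrices and let $P=(p,1-p)$ with $0<p<1$. Draw letters $w_1,w_2,\dots\in\{0,1\}$ independently according to $P$. The *largest Lyapunov exponent* and the *Lyapunov spectral radius* are
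$$\lambda(\Sigma,P)=\lim_{k\to\infty}\frac1k\,\mathbf E\log\|A_{w_k}\cdots A_{w_1}\|,\qquad \rho_P(\Sigma)=e^{\lambda(\Sigma,P)}.$$
Norms are Euclidean throughout, and $\rho(A)$ denotes the spectral radius of a single matrix.

Kingman [K] ranked the calculation of such constants first among the open problems of subadditive ergodic theory. The smallest nontrivial case is that of two $2\times2$ matrices. It is also one of the oldest, since it arises in the theory of disordered chains begun by Dyson [D] and Schmidt [S].

Several methods are available under additional hypotheses. When one of two $2\times2$ matrices is singular, the exponent is given by an explicit series [LR]. For positive matrices, Pollicott [P] obtains rapidly converging approximations from periodic products, and Jurga and Morris [JM] give effective error bounds for this method. Convex optimization gives two-sided bounds for nonnegative matrices [PJ].

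In the opposite direction, Tsitsiklis and Blondel [TB] proved that no algorithm approximates $\rho_P$ for all pairs of $49\times49$ integer matrices. They also proved NP-hardness for pairs of $\{0,1\}$ matrices of unbounded size. Both proofs go through *mortality*, the existence of a zero product. Mortality is now known to be undecidable for two $15\times15$ matrices [CHHN], and for sets of 5,799 matrices of size $2\times2$ [QSDL]. This approach does not reach the classical case: invertible matrices are never mortal, and mortality of two $2\times2$ matrices is decidable [BB].

We show that the classical case is already intractable. Our first result (Theorem 1) is that, for every fixed rational $P$, approximating $\rho_P$ is #P-hard for two invertible $2\times2$ integer matrices, when the accuracy is written in binary. Neither the dimension nor the number of matrices can be reduced: for scalars the exponent is an average of logarithms, and for one matrix it is the logarithm of the spectral radius. Thus, unless P = NP, no formula for the exponent of two $2\times2$ matrices can be evaluated in time polynomial in the input size and the number of digits. To our knowledge, no hardness result was known for this case.

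Our second result (Theorem 2) concerns the discrete Schrödinger operator with a two-valued random potential. An instance consists of an energy, a potential strength, and a probability, so here the probability is part of the input. We show that both the Lyapunov exponent and the integrated density of states are #P-hard to compute.

A pair of $2\times2$ matrices has no room for a coordinate or a generator for each variable of a combinatorial problem. We place the instance in the digits of the entries instead. Certain rare words then cause an almost exact cancellation in the product, and these words correspond to the solutions of the instance. A finite difference of the exponent removes the contribution of all other words. The observation that rare finite configurations produce sharp spectral singularities goes back to Halperin (see [ST]). Our task is to make the weight of one such singularity encode a counting problem.

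## 2. Approximability of the Lyapunov Exponent of Two 2 × 2 Matrices

We use the notion of approximation of [TB, Section 2]. The input is $\Sigma$ and a rational $\varepsilon>0$, both in binary. The output is a number $\rho^*$ with $|\rho^*-\rho_P(\Sigma)|\le\varepsilon\rho_P(\Sigma)$. Hardness always refers to deterministic polynomial-time Turing reductions.

Both of our reductions start from the computation of the number $\mu(G)$ of perfect matchings of a graph $G$, which is #P-hard [V]. We may assume that $G$ is nonempty and has no isolated vertex.

**Theorem 1.** *Fix a rational $p\in(0,1)$ and let $P=(p,1-p)$. Approximating $\rho_P$ for pairs of invertible $2\times2$ integer matrices, with the accuracy given in binary, is #P-hard. The reduction uses two evaluations of $\rho_P$.*

Lemmas 1 and 2 turn matchings into factorizations of a power series. Lemmas 3 and 4 express a difference of two exponents as a probability. Lemma 5 shows that this probability counts the factorizations.

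For a finite set $H\subset\mathbb Z$, let $S$ be the set of sums of two distinct elements of $H$. For $U\subseteq H$ and $s\in S$, put
$$d_s(U)=\#\{(a,a')\in U\times(H\setminus U):a+a'=s\}.$$

**Lemma 1.** *From $G$ one can compute in polynomial time a set $H$ of integers of polynomial magnitude, a partition $S=S_0\cup S_1$, and numbers $d_s\in\{0,1\}$ for $s\in S_0$, such that:*

1. *each $s\in S_1$ is the sum of only one unordered pair of distinct elements of $H$;*
2. *exactly $2\mu(G)$ sets $U\subseteq H$ satisfy $d_s(U)=d_s$ for all $s\in S_0$.*

**Proof.** Choose a positive integer $\sigma_i$ for each vertex $i$, and a positive integer $\tau_{ij}$ for each vertex $i$ and edge $j$ incident to it. We require that these numbers satisfy no nontrivial integer linear relation whose coefficients have absolute values summing to at most 8. They can be chosen greedily, since after $r$ choices at most $8(2r+1)^7$ values are forbidden.

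Let $H$ consist of the numbers $a_{ij}^\pm=\sigma_i\pm\tau_{ij}$. These are distinct, and the only coincidences between sums of pairs come from $a_{ij}^++a_{ij}^-=2\sigma_i$. Let $S_0$ consist of:

- the sums of two distinct elements $a^-$, with $d_s=0$;
- the sums of the two elements $a^+$ belonging to one edge, with $d_s=0$;
- the numbers $2\sigma_i$, with $d_s=1$.

The first constraints put all the $a^-$ on one side of the partition $(U,H\setminus U)$, and there are two choices for that side. The second put the two elements $a^+$ of each edge on a common side. The third say that the edges lying opposite the $a^-$ form a perfect matching. ∎

Call the sets $U$ in part 2 *valid*. Translating $H$ preserves the lemma. We may therefore assume that $H\subset[K,6K/5]$, where the integer $K$ is polynomial in the size of $G$ and larger than a suitable constant depending on $p$. In this section, all implied constants depend only on $p$. Put
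$$e=|H|+|S_1|,\qquad M=K^2,\qquad n=12KM+1.$$
Then $e\le K$ and $\mu(G)\le2^K$. Define formal power series in $z$ by $b=1/(1-z^M)$ and
$$C=\sum_{a\in H}z^{4Ma+1}+\sum_{s\in S_1}z^{4Ms+2}+(1-z^M)\sum_{s\in S_0}d_sz^{4Ms+2}.$$

A *window* is a set of $M$ consecutive integers. A polynomial $u$ of degree less than $n$ is *admissible* if its coefficients are nonnegative integers, $u(0)=1$, and its support meets every window contained in $[1,n-1]$.

**Lemma 2.** *Exactly $2^{|S_1|+1}\mu(G)$ ordered pairs of admissible polynomials satisfy*
$$uv\equiv b^2+bC\pmod{z^n}.\tag{1}$$
*In each such pair all coefficients are 0 or 1, and both supports contain every multiple of $M$ in $[0,n-1]$. The two supports together contain $e$ further exponents, which we call extra. These are smaller than $n-M$ and pairwise more than $M$ apart.*

**Proof.** Work modulo $z^n$, and write $u=b+f$ and $v=b+g$. Then (1) becomes
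$$f+g+(1-z^M)fg\equiv C.\tag{2}$$
The coefficients $f_j,g_j$ are nonnegative when $M\nmid j$.

We first show that $f$ and $g$ vanish in degrees at most $4KM$. Otherwise, let $j\ge1$ be the first degree where one of them is nonzero. By (2), $f_j+g_j=0$, so we may assume that $f_j<0$. Then $M\mid j$ and $u_j=0$. Hence $u$ vanishes on the window $(j-M,j]$, a contradiction.

It follows that $f+g=\sum_{a\in H}z^{4Ma+1}$ in degrees at most $8KM$. Let $j$ be a positive multiple of $M$ in this range, and suppose that $u_j=0$. By admissibility, the support of $u$ contains some $\alpha\in(j-M,j)$, which must be an exponent of $f+g$. The window $(\alpha,\alpha+M]$ contains no exponent of $f+g$, and $j$ is its only multiple of $M$. So $u$ vanishes on this window, again a contradiction. Thus $u_j\ge1$, and likewise $v_j\ge1$. Since $u_j+v_j=2$, we get $f_j=g_j=0$.

Consequently, for some $U\subseteq H$, we have $f=\sum_{a\in U}z^{4Ma+1}$ and $g=\sum_{a\in H\setminus U}z^{4Ma+1}$ in degrees at most $8KM$. This determines the product: $fg\equiv\sum_sd_s(U)z^{4Ms+2}$. Equation (2) now reads
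$$f+g\equiv\sum_{a\in H}z^{4Ma+1}+\sum_{s\in S_1}z^{4Ms+2+Md_s(U)}+(1-z^M)\sum_{s\in S_0}\bigl(d_s-d_s(U)\bigr)z^{4Ms+2},$$
where we used $d_s(U)\in\{0,1\}$ for $s\in S_1$. Nonnegativity forces the last sum to vanish, so $U$ is valid.

The remaining $e$ exponents are not multiples of $M$. They are smaller than $n-M$ and more than $M$ apart. The window argument therefore applies again, and shows that $f$ and $g$ vanish at all multiples of $M$ below $n$. Each monomial indexed by $S_1$ belongs to exactly one of $f$ and $g$.

Conversely, every valid $U$ and every allocation of these $|S_1|$ monomials gives an admissible solution of (1). ∎

We now construct the matrices. Put
$$N=K^4,\qquad R=K^5,\qquad T=2K^6,\qquad q=4^{K^7}.$$
Let $F$ be the polynomial of degree less than $n$ such that
$$F\equiv(1+z+\dots+z^M)^2(b^2+bC)\pmod{z^n}.$$
Its coefficients are integers of magnitude $K^{O(1)}$, and $F(0)=1$. Define the integers
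$$Y_j=q^NF(1/q)+j\,q^{N-n+1/2},\qquad j=1,2.$$
Both lie in $[q^N/2,2q^N]$. Let $\Sigma_j$ be the pair
$$A_0=\begin{pmatrix}1&-1/Y\\ q&q\end{pmatrix},\qquad A_1=\begin{pmatrix}1&-1/Y\\ q^{-M}&q^{-M}\end{pmatrix},\qquad Y=Y_j.\tag{3}$$
These matrices have polynomial bit size. They and their inverses have norm at most $B=4q^M$.

Let $w$ be a random word indexed by $\mathbb Z/T\mathbb Z$, and put $A_w=A_{w_T}\cdots A_{w_1}$. Give the letter 0 height $1$ and the letter 1 height $-M$. For a set $I$ of positions, let $h(I)$ be the sum of the heights of its letters. An *arc* is a nonempty proper subset of $\mathbb Z/T\mathbb Z$ consisting of consecutive positions. Call $w$ *good* if

- (G1) $h(I)\le-20N$ for every arc with at least $R$ positions;
- (G2) $h(I)+h(J)\le3N/2$ whenever $I$ and $J$ are disjoint and each is an arc or empty.

Let $\vartheta=p^{-5/6}$. For a single position, $\mathbf E\vartheta^h=p^{1/6}+(1-p)p^{5M/6}$, which is at most a constant $c_1<1$. Markov's inequality gives
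$$\Pr\bigl(h(I)\ge t\bigr)\le c_1^{|I|}\,p^{5t/6}\tag{4}$$
for every set $I$ and every real $t$. Since $R=KN$, a union bound yields
$$\delta:=\Pr(w\text{ is not good})\le2T^4p^{5N/4}.\tag{5}$$

Call $w$ *resonant* if the Laurent polynomial
$$\sum_{I\text{ arc}}z^{N-h(I)}-F(z)$$
has no term of degree less than $n$. Goodness and resonance are invariant under rotation of $w$.

**Lemma 3.** *Let $w$ be good. For either pair $\Sigma_j$, the eigenvalues of $A_w$ are real, their moduli are distinct, and $\rho(A_w)\ge q^{-N}$. With superscripts indicating the pair,*
$$\log\rho(A_w^{(2)})-\log\rho(A_w^{(1)})=\mathbf 1_{\{w\text{ resonant}\}}\log2+O(K^{O(1)}q^{-1/2}).$$

**Proof.** Expand the trace according to the set $I$ of positions at which the second row is used. This gives
$$\operatorname{tr}A_w=1+q^{h(\mathbb Z/T\mathbb Z)}+\sum_I(-1/Y)^{c(I)}q^{h(I)},$$
where $I$ runs over the nonempty proper subsets and $c(I)$ is the number of maximal arcs of $I$.

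If $c(I)\ge2$, averaging (G2) over pairs of these arcs gives $h(I)\le3Nc(I)/4$. The corresponding term has modulus at most $4q^{-N/2}$. By (G1), applied to the two halves of the word, $h(\mathbb Z/T\mathbb Z)\le-40N$. Hence
$$\operatorname{tr}A_w=1-Z/Y+O(2^Tq^{-N/2}),\qquad Z=\sum_{I\text{ arc}}q^{h(I)},$$
and $0<\det A_w\le2q^{-40N}$.

The difference $q^NF(1/q)-Z$ is a Laurent polynomial in $q$. Its coefficients are integers whose absolute values sum to $K^{O(1)}$. If $w$ is resonant, its modulus is at most $K^{O(1)}q^{N-n}$. Otherwise its modulus is at least $q^{N-n+1}/2$.

In both cases $|Y_j-Z|\ge q^{N-n+1/2}/2$. The trace therefore dominates the determinant, and
$$\rho(A_w^{(j)})=\frac{|Y_j-Z|}{Y_j}\bigl(1+O(q^{-1/2})\bigr)\ge q^{-N}.$$
Up to an error $K^{O(1)}q^{-1/2}$, the ratio $(Y_2-Z)/(Y_1-Z)$ equals 2 in the resonant case and 1 in the other. Finally, $Y_2/Y_1=1+O(q^{-1/2})$. ∎

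**Lemma 4.** *For either pair,*
$$\lambda(\Sigma_j,P)=\frac1T\,\mathbf E\bigl[\mathbf 1_{\{w\text{ good}\}}\log\rho(A_w)\bigr]+O(K^{O(1)}\delta+q^{-1}).$$

**Proof.** Write $[x]=x/\|x\|$, and identify opposite unit vectors. For unit vectors put $d(x,y)=|\det(x,y)|$. Then $\min_\pm\|x\pm y\|\le2d(x,y)$ and
$$d([Ax],[Ay])=\frac{|\det A|\,d(x,y)}{\|Ax\|\,\|Ay\|}.\tag{6}$$

Write $A_w=A''A'$, where each factor is a product of $T/2$ matrices, and suppose that $w$ is good. By (G1), both determinants are at most $2q^{-20N}$. Expand an entry of either factor as in Lemma 3. A set with $c\ge1$ maximal arcs carries at least $c-1$ factors $-1/Y$, so every term has modulus at most $q^{3N/2}$. Hence $\|A'\|,\|A''\|\le q^{2N}$.

Let $x_*$ be the leading unit eigenvector of $A_w$, and let $y_*=[A'x_*]$. Since $\|A'x_*\|\,\|A''y_*\|\ge q^{-N}$, each of these two norms is at least $q^{-3N}$. Put $\kappa=q^{-6N}$. For good $w$ and any unit vector $x$, formula (6) gives:

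- (a) If $\|A'x\|\ge\kappa$, then $d([A'x],y_*)\le2q^{-11N}$, and so $\|A''[A'x]\|\ge\kappa$.
- (b) If $\|A''x\|\ge\kappa$, then $d([A''x],x_*)\le2q^{-11N}$.

We next prove that every fixed unit vector $x$ satisfies
$$\Pr(\|A'x\|\ge\kappa)\ge c_2:=\min(p,1-p)/4.\tag{7}$$
Put $\alpha=x_1(x_1+x_2)$ and $\beta=x_2(x_1-x_2/Y)$. If $|x_1|\le1/(4Y)$ or $|x_1+x_2|\le1/4$, then $|\beta|\ge1/(2Y)$. Otherwise $|\alpha|\ge1/(16Y)$. Now
$$\det(x,A_0x)=q\alpha-\beta,\qquad\det(x,A_1x)=q^{-M}\alpha-\beta.$$
So there is an $i$, depending only on $x$, with $|\det(x,A_ix)|\ge1/(48Y)$. Cramer's rule gives
$$\|A'\|\le48Y\bigl(B\|A'x\|+\|A'A_ix\|\bigr).$$
For good $w$, one of $\|A'x\|$ and $\|A'A_ix\|$ is therefore at least $q^{-5N}$. At least one of these two events has probability at least $1/4$. If it is the first, (7) follows. If it is the second, then with probability at least $c_2$ a random product of $T/2+1$ matrices sends $x$ to a vector of norm at least $q^{-5N}$. Deleting the last matrix applied gives (7).

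By Furstenberg and Kifer [FK], a finitely supported distribution on invertible matrices has a stationary probability measure $\nu$ on projective space such that $\lambda=\mathbf E\log\|Ax\|$, where $x$ has law $\nu$ and is independent of $A$. Take such an $x$, independent of $w$, and put $t=\Pr(\|A'x\|<\kappa)$. The vector $[A'x]$ has law $\nu$, and $A''$ is independent of $(A',x)$. By (a) and (7),
$$t=\Pr(\|A''[A'x]\|<\kappa)\le\delta+(1-c_2)t.$$
Thus $t\le\delta/c_2$.

For good $w$, the number $\log\rho(A_w)$ is the sum of $\log\|A_{w_1}x_*\|$ over the $T$ rotations of $w$. Hence
$$\frac1T\mathbf E\bigl[\mathbf 1_{\rm good}\log\rho(A_w)\bigr]=\mathbf E\bigl[\mathbf 1_{\rm good}\log\|A_{w_1}x_*\|\bigr].$$
On the other hand, $[A''x]$ has law $\nu$ and is independent of $w_1$, so $\lambda=\mathbf E\log\|A_{w_1}[A''x]\|$. Outside an event of probability at most $\delta+t$, statement (b) shows that the two integrands differ by at most $4B^2q^{-11N}$. Both are always bounded in modulus by $\log B=K^{O(1)}$. ∎

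Put
$$\Gamma=2^{|S_1|+1+e},\qquad\xi=p^{N+Me}(1-p)^{24K+2+e}.$$

**Lemma 5.** *We have*
$$\frac1T\Pr(w\text{ is good and resonant})=\Gamma\mu(G)\Bigl(\xi+O(\xi Rp^{5M/6}+\delta)\Bigr).$$

**Proof.** Since $F(0)=1$, a resonant word has exactly one arc of height $N$ and no higher arc. Call the word *anchored* if this arc starts at position 1. By rotation invariance, the left-hand side is the probability that $w$ is good, resonant, and anchored.

Extend $w$ periodically. Define a path by letting $y_0=0$ and letting $y_t-y_{t-1}$ be the height of $w_t$. When $w_t=1$, we say that the path *lands* at $y_t$. For a good, resonant, anchored word there is a $\tau\in(0,R)$ such that
$$y_\tau=N,\qquad y_s>0\ \ (-R\le s<\tau,\ s\ne0),\qquad y_t<N\ \ (0<t\le\tau+R,\ t\ne\tau).\tag{8}$$

*Resonance is a factorization.* Let $w$ be any good word satisfying (8). An arc of height greater than $N-n$ meets $(0,\tau]$ by (G2), and is shorter than $R$ by (G1). It therefore has the form $(s,t]$ with $-R\le s<\tau$ and $0<t\le\tau+R$.

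Conversely, let $s,t$ lie in these ranges with $y_t-y_s>N-n$. Then $s<t$, since otherwise $(0,t]$ and $(s,\tau]$ would violate (G2). It follows that
$$\sum_{I\text{ arc}}z^{N-h(I)}\equiv\Bigl(\sum_{-R\le s<\tau}z^{y_s}\Bigr)\Bigl(\sum_{0<t\le\tau+R}z^{N-y_t}\Bigr)\pmod{z^n}.$$
Let $u$ and $v$ be the truncations below degree $n$ of
$$\sum_{-R<t\le\tau,\ w_t=1}z^{y_t}\qquad\text{and}\qquad\sum_{0<t\le\tau+R,\ w_t=1}z^{N-y_{t-1}}.$$
We have $y_{-R}\ge20N$ and $y_\tau=N$. Summing the identity
$$(1-z)z^{y_{t-1}}=z^{y_{t-1}}-z^{y_t}+\mathbf 1_{\{w_t=1\}}(1-z^{M+1})z^{y_t}$$
shows that the first factor above is congruent to $(1+\dots+z^M)u$. The symmetry $y_t\mapsto N-y_{\tau-t}$ shows that the second is congruent to $(1+\dots+z^M)v$. Thus $w$ is resonant and anchored exactly when $(u,v)$ satisfies (1).

The path cannot pass from above a window to a point in or below it without landing in it. It descends from $y_{-R}\ge20N$ to $y_0=0$, and by (8) it lands at 0 only once. Hence $u$ is admissible, and by symmetry so is $v$.

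*The words belonging to a factorization.* Fix a pair $(u,v)$ from Lemma 2. Every multiple $j$ of $M$ in $[0,n-1]$ lies in a window below $n$ that meets the support of $u$ only at $j$. Indeed, take $(\alpha,\alpha+M]$ if $u$ has an extra exponent $\alpha\in(j-M,j)$, and take $(j-M,j]$ otherwise.

Since $u_j=1$, the path enters this window from above exactly once during $(-R,\tau]$. It does so by time 0. This has three consequences.

- The path first goes below $n$ by landing at $n-1$. It then lands at $n-1-M,\dots,M,0$, in this order. Between the landings at $j+M$ and $j$, the only other possible landing is at the extra exponent in $(j,j+M)$, if there is one.
- After time 0, the path lands at the remaining extra exponents of $u$. It does so in increasing order, because they are more than $M$ apart.
- Once the path has returned to height $n$, it stays at or above $n$ until time $\tau$.

Consider the segment that begins with the letter landing at $n-1$ and ends at the first visit to $n$ after time 0. Its landings determine it. So it is determined by $u$ and by the set of extra exponents visited before time 0, and every such set gives a possible segment.

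By symmetry there is a corresponding segment for $v$. It begins at the last visit to $N-n$ before $\tau$, and ends with the downward step from $N-n+1$. Between the two segments lies a middle word of height $N-2n$ and length less than $R$. Call the concatenation of the three a *core*. Call the core *pure* if its middle word contains only zeros.

Each factorization gives $2^e$ pure cores, so there are $\Gamma\mu(G)$ in all. A pure core contains $2(12K+1)+e$ ones and has height $N-2M(12K+1)$. It therefore contains $N+Me$ zeros, and its probability is $\xi$.

For each $k$, there are at most $R^k$ middle words with $k$ ones. Each multiplies the probability of the core by $((1-p)p^M)^k$. The probability we seek is thus at most
$$\Gamma\mu(G)\,\xi/(1-Rp^M).$$

For the lower bound, place a pure core so that it lands at 0 at time 0. Require that every arc of length at most $R$ immediately preceding or following it has height less than $M$. By (4), this has conditional probability at least $1-2Rp^{5M/6}$. The path then stays at or above $n$ for $R$ steps before the core, and at or below $N-n$ for $R$ steps after it.

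If the word is also good, it satisfies (8) and has the prescribed pair $(u,v)$. It is therefore resonant and anchored. Such a word determines its core, so the probability we seek is at least
$$\Gamma\mu(G)\bigl(\xi(1-2Rp^{5M/6})-\delta\bigr).\qquad∎$$

**Proof of Theorem 1.** Lemmas 3, 4, and 5 give
$$\frac{\lambda(\Sigma_2,P)-\lambda(\Sigma_1,P)}{\Gamma\xi\log2}=\mu(G)+O\Bigl(2^KRp^{5M/6}+2^KK^{O(1)}\frac{\delta+q^{-1/2}}{\xi}\Bigr).$$
Here $M=K^2$, $\xi\ge p^{K^4}\exp(-O(K^3))$, and $q^{-1/2}=2^{-K^7}$. Together with (5), this shows that the error tends to zero as $K\to\infty$. We take $K$ large enough that it is below $1/4$.

Multiplying both matrices of $\Sigma_j$ by $Y_jq^M$ makes them integral and multiplies $\rho_P$ by the same factor. Approximations of the two resulting radii with relative error $\xi/100$ therefore determine $\mu(G)$ by rounding. All inputs have polynomial bit size, and all other computations take polynomial time. ∎

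**Remarks.** 1. The system $x_t=A_{w_t}x_{t-1}$ is almost surely exponentially stable exactly when $\rho_P(\Sigma)<1$. Since $\rho_P(c\Sigma)=c\rho_P(\Sigma)$ for $c>0$, a test for this inequality approximates $\rho_P$ by bisection. We obtain:

**Corollary 1.** *For every fixed nontrivial rational $P$, deciding whether $\rho_P(\Sigma)<1$ for a pair of invertible rational $2\times2$ matrices is #P-hard under polynomial-time Turing reductions.*

2. If the minus sign in (3) is removed, the matrices become positive. They are then conjugate to the random-field Ising transfer matrices studied by Derrida and Hilhorst [DH], and the expansion in Lemma 3 is the usual expansion in domain walls.

3. A related problem, the exact factorization of a polynomial into factors with nonnegative coefficients, was shown to be NP-hard in [BC]. Lemma 2 concerns truncated factorizations and does not use that result.

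4. The accuracy used in the proof is exponentially small. The theorem does not exclude algorithms that are polynomial in $1/\varepsilon$.

## 3. Approximability in the Anderson–Bernoulli Model

Notation introduced in the proof of Theorem 1 is not retained in this section. Let $v_n$ be independent random variables, equal to $V$ with probability $p$ and to 0 otherwise. Consider the equation
$$-\psi_{n+1}-\psi_{n-1}+(2+v_n)\psi_n=E\psi_n.\tag{9}$$
Its transfer matrices are
$$\begin{pmatrix}2-E&-1\\1&0\end{pmatrix},\qquad\begin{pmatrix}2-E+V&-1\\1&0\end{pmatrix}.$$
Let $\gamma(E,V,p)$ be their Lyapunov exponent. The *integrated density of states* $\mathcal N(E,V,p)$ is the limiting proportion of eigenvalues below $E$ of the operator in (9), restricted to a long interval.

**Theorem 2.** *Given rationals $E\in(0,1)$, $V\in(1,3)$, $p\in(0,1)$, and $\varepsilon>0$ in binary, it is #P-hard to compute $\gamma(E,V,p)$ with additive error at most $\varepsilon$. The same holds for $\mathcal N(E,V,p)$.*

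The cancellations will now correspond to solutions of a quadratic congruence. We use a counting version of the construction of Manders and Adleman [MA].

**Lemma 6.** *Given $G$ and an integer $\Lambda\ge1$, one can compute in polynomial time integers $0\le c<m$ and $H\ge1$ such that the congruence $j^2\equiv c\pmod m$ has exactly $\mu(G)$ solutions in $[1,\Lambda^2H]$. All these solutions are at most $H$.*

**Proof.** Number the vertices, and let $D$ be one more than the number of edges. Give the edge $\{i,i'\}$ the weight $D^i+D^{i'}$. Perfect matchings are then the sets of edges of total weight $t=\sum_iD^i$. Let $\sigma$ be the sum of all edge weights, and append the numbers $2\sigma-t$ and $\sigma+t$. For the resulting list $b_1,\dots,b_r$, exactly $2\mu(G)$ sign vectors satisfy $\sum_i\epsilon_ib_i=0$.

Let $m_0$ be the least power of 2 greater than $\sum_ib_i$. Let $P_i$ be the least power of the $i$th odd prime that exceeds $4rm_0\Lambda^2$, and put $\Pi=\prod_iP_i$. Choose $t_i\in[1,2m_0]$, coprime to $P_i$, such that $h_i=t_i\Pi/P_i$ is congruent to $b_i$ modulo $m_0$. Put $H=\sum_ih_i$, so that $2\Lambda^2H<\Pi$. Let $m=m_0^2\Pi$, and define $c$ by
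$$c\equiv0\pmod{m_0^2},\qquad c\equiv H^2\pmod\Pi.$$

Modulo $P_i$, the number $H\equiv h_i$ is a unit. Hence $j^2\equiv H^2\pmod\Pi$ exactly when $j\equiv\sum_i\epsilon_ih_i\pmod\Pi$ for some sign vector, which is then unique. For $|j|\le\Lambda^2H$, this last congruence is an equality. The remaining condition $m_0\mid j$ says that $\sum_i\epsilon_ib_i=0$. The solutions are nonzero and come in opposite pairs, which proves the lemma. ∎

We next express $\gamma$ and $\mathcal N$ through a random map of the circle. Write
$$E=2-2\cos\theta,\qquad V=2\sin\theta\cot2\beta,\qquad\eta=\tan^2\beta,\qquad\Omega=\gamma+\mathrm i\pi\mathcal N.$$
Let $k_1,k_2,\dots$ be independent, with $\Pr(k_n=k)=p(1-p)^{k-1}$ for $k\ge1$. Define angles modulo $\pi$ by
$$\omega_1=k_1\theta+2\beta,\qquad\omega_{n+1}=k_{n+1}\theta+2\beta-\arctan(\eta\cot\omega_n).\tag{10}$$
Put
$$L(\omega)=\log\frac{\sin\omega-\mathrm i\eta\cos\omega}{\sin\omega-\mathrm i\cos\omega}.$$
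For real $\omega$ the quotient has positive real part, and we use the principal logarithm.

**Lemma 7.** *Uniformly for small $\theta>0$, $\theta/3\le\beta\le\theta$, and $0<p\le\theta$,*
$$\Omega=\mathrm i\theta+p\Bigl(\log\cot\beta+\mathrm i(2\beta-\pi/2)+\mathbf EL(\omega_{25})+O\bigl(\theta^3\log(1/\theta)\bigr)\Bigr).\tag{11}$$

**Proof.** Take the solution of (9) with $\psi_0=0$ and $\psi_1=1$. Form the Prüfer vector $u_n=(\psi_{n+1}-\psi_n\cos\theta,\ \psi_n\sin\theta)$. With $R_\theta$ denoting rotation by $\theta$,
$$u_n=\begin{pmatrix}1&v_n/\sin\theta\\0&1\end{pmatrix}R_\theta u_{n-1}.$$
Regard $u_n$ as a complex number. Lift its argument so that the rotation adds $\theta$ and the shear fixes multiples of $\pi$. By Furstenberg's theorem and Sturm oscillation theory, almost surely $n^{-1}\log|u_n|\to\gamma$ and $n^{-1}\arg u_n\to\pi\mathcal N$; see [BL] and [PF].

At a site with $v_n=V$, the shear equals
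$$R_\beta\operatorname{diag}(\cot\beta,\tan\beta)R_{\beta-\pi/2}.$$
Applied to a vector of argument $\omega-\beta$, it adds $\log\cot\beta+\mathrm i(2\beta-\pi/2)+L(\omega)$ to the logarithm. This expression is continuous and vanishes at $\omega=\beta$, so the branch is correct. The new argument is $\beta-\arctan(\eta\cot\omega)$ modulo $\pi$.

The gaps between such sites are distributed as the $k_n$. Thus the successive angles obey the recursion in (10), from a possibly different initial angle. It suffices to show that, after 25 steps, the initial angle affects $\mathbf EL$ by $O(\theta^3\log(1/\theta))$.

Drive two trajectories with the same $k_n$. By (6), each step multiplies $|\sin(\omega_n-\omega_n')|$ by
$$\frac{\eta}{|\sin\omega_n-\mathrm i\eta\cos\omega_n|\,|\sin\omega_n'-\mathrm i\eta\cos\omega_n'|}.$$
This factor is always $O(\theta^{-2})$. It is $O(\theta)$ unless one of the two sines has modulus at most $\theta^{1/2}$.

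Given the past, this exception has probability $O(\theta^{1/2})$. Indeed, each block of $\lfloor\pi/\theta\rfloor$ consecutive values of $k$ contains $O(\theta^{-1/2})$ exceptional values. Since $p\le\theta$, the largest probabilities in the successive blocks sum to $O(\theta)$.

Six or more exceptions in 24 steps therefore have probability $O(\theta^3)$. With at most five, the final distance is $O(\theta^9)$. The function $L$ is $O(\log(1/\theta))$ and has Lipschitz constant $O(\theta^{-2})$, so the claim follows. ∎

**Proof of Theorem 2.** Let $\ell$ be the size of $G$, increased if necessary to a large absolute constant, so that $\mu(G)\le2^\ell$. Apply Lemma 6 with $\Lambda=4^\ell$, and put
$$K=\Lambda H,\quad J=\Lambda^2H,\quad g=(mJ)^{100},\quad R=g^6,\quad Q=g^{20},\quad F=mg^2-c/m.$$
Let $z_0$ be the small positive root of $(1+z_0)^2=4Fz_0$, and let $\zeta=z_0g/F$. For a parameter $s$, set
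$$p=\frac1{QK},\qquad\theta=\frac\pi{Q-\zeta},\qquad z=z_0-\frac s{4F^2},\qquad2\beta=\theta(1+z).$$
Thus $E$ and $p$ do not depend on $s$. For real $|s|\le1$, $E$ is close to 0 and $V$ is close to 2.

For $0\le j\le J$ and complex $|s|\le1$, define
$$f_j(s)=\frac{(1+z)^2}{4(z+j\zeta)},\qquad I_j=mg^2-jg+\frac{j^2-c}m.$$
We have $f_j(s)=F/(1+(jg-s)/F)+O(1/F)$. Expanding to second order gives
$$f_j(s)=I_j+s+O(J^3/g).\tag{12}$$
The number $I_j$ lies in $(0,R)$ and is a multiple of $1/m$. It is an integer exactly when $j^2\equiv c\pmod m$.

We use the nodes $s_l=(2l-1)g^{-1/2}$, for $0\le l\le100$, and the finite difference
$$\Delta\Phi=\sum_{l=0}^{100}(-1)^l\binom{100}l\Phi(s_l).$$
The constant $c_0=\sum_l(-1)^l\binom{100}l\log|2l-1|$ is nonzero, because the prime 199 divides only the last of the numbers $2l-1$.

Suppose that $\Phi$ is holomorphic on the disc $\mathcal D=\{|s|<1/(4m)\}$, with $\operatorname{Re}\Phi=O(\log g)$. The Borel–Carathéodory and Cauchy estimates give
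$$\Delta\Phi=O(m^{100}g^{-50}\log g)=O(g^{-49}\log g).\tag{13}$$

*The possible trajectories.* For $n\le25$, write $k_n+1=a_n+Qj_n$ with $-Q/2<a_n\le Q/2$. Each value of $a_n$ has probability $(1+O(1/K))/Q$. Call $n$ *near* if $|a_n|\le R$, and *far* otherwise. Discard the sequences with some $j_n>J$ or with at least three near indices. Their probability is
$$O(e^{-\Lambda}+(R/Q)^3)=O(g^{-42}).$$

For the remaining sequences, (10) becomes $\omega_n\equiv\theta x_n$, where
$$x_n=a_n+j_n\zeta+z+\kappa_n,\qquad\kappa_1=0,\qquad\kappa_{n+1}=-\theta^{-1}\arctan(\eta\cot\theta x_n).$$
We use these formulas for complex $s\in\mathcal D$ as well. Since $\eta=\theta^2(1+z)^2(1+O(\theta^2))/4$, we have:

- (a) If $n$ is far and $|\kappa_n|\le g^5$, then $\kappa_{n+1}=O(1/R)$.
- (b) If $g^{-5}\le|x_n|\le2R$, then $\kappa_{n+1}=-\dfrac{(1+z)^2}{4x_n}(1+O(g^{-28}))$. In particular, $|\kappa_{n+1}|\le g^5$.

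We follow the trajectory by induction. Suppose that $n$ is near and does not immediately follow a near index. Then $\kappa_n=O(1/R)$. If $a_n\ne0$, we get $x_n=a_n+O(1/F)$. If $a_n=0$, we get $x_n=(z+j_n\zeta)(1+O(F/R))$, which has order $1/F$. In both cases (b) applies.

If $n+1$ is also near, (b) gives
$$x_{n+1}=\begin{cases}a_{n+1}-1/(4a_n)+O(1/g),&a_n\ne0,\ a_{n+1}\ne0,\\[2pt] a_{n+1}-f_{j_n}(s)+O(1/g),&a_n=0,\\[2pt] \dfrac{z+j_{n+1}\zeta}{x_n}\bigl(a_n-f_{j_{n+1}}(s)+O(1/g)\bigr),&a_n\ne0,\ a_{n+1}=0.\end{cases}\tag{14}$$
Call a sequence *resonant* if two consecutive indices, in either order, have the following form: one has $a=0$ and a value $j$ that solves the congruence, and the other has $a=I_j$.

*Nonresonant sequences.* By (12), each difference $a-f_j(s)$ occurring in (14) has modulus at least $1/(2m)$ throughout $\mathcal D$. For $a\ne0$ and $0<t\le1$, the inequalities $|a-f_j|\ge t$ and $|f_j|\le2F$ imply
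$$|a-f_j|/|a|\ge t/(3F).\tag{15}$$
Hence $g^{-5}\le|x_{n+1}|\le2R$ in all three cases of (14). Statement (b) applies again, and the next index, if there is one, is far.

The induction therefore runs through all 25 steps. The function $x_{25}$ is holomorphic on $\mathcal D$, with $|x_{25}|\ge g^{-5}$ and $x_{25}=a_{25}+O(g^5)$. The quotient defining $L(\theta x_{25})$ has modulus between $g^{-O(1)}$ and $O(1)$. Its logarithm thus extends holomorphically to $\mathcal D$, and (13) applies.

*Resonant sequences.* At the nodes, (12) shows that the relevant difference in (14) is $-s_l(1+O(g^{-1/4}))$. By (15), the bound $|x_{n+1}|\ge g^{-5}$ still holds there, so the induction is valid at each node.

If the resonant pair is not $(24,25)$, then index 25 is far. In that case $x_{25}=a_{25}+O(g^5)$ with $|a_{25}|>g^6$, and so $\Delta L(\omega_{25})=O(1/g)$.

If the pair is $(24,25)$, then (14) gives $x_{25}=-Cs_l(1+O(g^{-1/4}))$, where $C>0$ does not depend on $l$. The quotient defining $L$ equals $\mathrm i\theta x_{25}(1+O(1/g))$. Hence
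$$L(\omega_{25})=\log(\theta C)+\log|s_l|-\tfrac{\mathrm i\pi}2\operatorname{sign}s_l+O(g^{-1/4}).$$
Only $s_0$ is negative, so $\Delta L(\omega_{25})=c_0+\mathrm i\pi+O(g^{-1/4})$.

*The count.* If $a_n=0$, then $j_n\ge1$. By Lemma 6, a resonant pair therefore has $\mu(G)$ possible values of $j$, all at most $H$. For each of them, $\Pr(k_n=Qj-1)=p(1+O(1/\Lambda))$. The other member of the pair has the required residue with probability $(1+O(1/K))/Q$, and there are two orders. A resonance at a specified pair of consecutive indices thus has probability
$$\frac{2\mu(G)}{KQ^2}\bigl(1+O(1/\Lambda)\bigr).$$

The explicit terms inside the parentheses in (11) satisfy (13), and $\Delta(\mathrm i\theta)=0$. Adding the contributions of the discarded, nonresonant, and resonant sequences, we obtain
$$\frac{KQ^2}{2p}\,\Delta\Omega=(c_0+\mathrm i\pi)\mu(G)+O(2^{-\ell}+Kg^{-2}\log g).\tag{16}$$
The error tends to zero as $\ell\to\infty$. The real part of (16) determines $\mu(G)$ from 101 values of $\gamma$. The imaginary part determines it from 101 values of $\mathcal N$. In both cases, additive accuracy $g^{-70}$ is sufficient.

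It remains to make $E$ and $V$ rational. The main term of (11) involves only 25 steps of (10), and $1/\eta$ and $\mathbf Ek_n$ are both $g^{O(1)}$. Near our parameter values, this term is therefore Lipschitz in $(E,V)$ with constant $g^{O(1)}$. The error in (11) is uniform. Rounding $E$ and the 101 values of $V$ to a sufficiently large constant multiple of $\log g$ binary places thus preserves (16). Since $\log g$ is polynomial in $\ell$, the reduction runs in polynomial time. ∎

**Remarks.** 1. The substitution $\psi_n\mapsto(-1)^n\psi_n$ turns (9) into the equation of a harmonic chain at unit frequency, with unit springs and masses $4-E+v_n$. Hence the Lyapunov exponent of the two-mass random chain of [S] is also #P-hard to compute, when the masses, their probabilities, and the accuracy are given in binary.

2. The probability $p$ in this proof is exponentially small. We do not know whether Theorem 2, like Theorem 1, holds for a fair coin.
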